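\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\allowdisplaybreaks

\begin{document}

\title[A concavity condition on the intensity of bankruptcy]{A concavity condition on the intensity of bankruptcy for barrier optimality in spectrally negative L\'evy models with a log-convex tail}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Stochastic control, optimal dividends, spectrally negative L\'evy processes, Omega models, barrier strategies, power concavity.}

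\begin{abstract}
We study de Finetti's control problem, with discount rate $q$, for a spectrally negative L\'evy process whose L\'evy measure has a log-convex tail. Bankruptcy occurs with a non-increasing level-dependent intensity $\omega$, and at once below a level $d\in[-\infty,0]$. Mata and Renaud proved that a barrier strategy is optimal when $d=-\infty$ and $\omega$, subject to some regularity, vanishes wherever dividends can be paid. We extend their theorem to a class of intensities that vary at positive levels. For $d=0$, a barrier is optimal if $(q+\omega)^{-5/4}$ is concave. The exponent cannot be lowered, and the condition is necessary if the conclusion is to hold for all such processes and all shifts of $\omega$. For $d=-\infty$, a barrier is optimal for all such processes if and only if $\omega$ is constant on $[0,\infty)$. For $-\infty<d<0$, our sufficient condition involves the same concavity and a further bound on the decay of the intensity.
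\end{abstract}

\maketitle

\section{Introduction}

De Finetti's problem asks how a company should distribute its surplus so as to maximise the expected discounted dividends paid before it goes out of business. When the surplus is a spectrally negative L\'evy process (SNLP) and business stops at the first passage below zero, Avram, Palmowski \& Pistorius \cite{APP} expressed the value of a barrier strategy through a scale function. Loeffen \cite{L} then deduced the optimality of such a strategy from the shape of the derivative of that function. Loeffen \& Renaud \cite{LR} showed that this derivative is log-convex, and hence that a barrier is optimal, whenever the L\'evy measure has a log-convex tail. The same condition suffices under Parisian ruin with exponential delays \cite{R}.

In an \emph{Omega model} \cite{AGS}, a company with surplus $x$ goes bankrupt at rate $\omega(x)$. The corresponding fluctuation theory is due to Li \& Palmowski \cite{LP}; see also Vidmar \cite{V}. Our starting point is Theorem~3.1 of Mata \& Renaud \cite{MR}. It states that a log-convex tail still makes a barrier optimal if $\omega$ is non-increasing, piecewise absolutely continuous, constant near $-\infty$ and zero on $[0,\infty)$. Later work has added transaction costs \cite{M}, voluntary liquidation \cite{XLXP}, and diffusion dynamics with a level of immediate liquidation \cite{AWZ}. In each of these papers, the intensity is zero at all levels from which dividends may be paid. Some restriction is needed there: Bodnariu, Engler \& Rodosthenous \cite{BER} solved the Brownian problem with ruin at zero and a one-step intensity at positive levels, and found that there can be two disjoint payment regions. We ask which intensities preserve the optimality of a barrier for every SNLP with a log-convex tail.

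\subsection{Stochastic model}

Let $X$ be a SNLP with respect to a filtration satisfying the usual conditions, and assume that its paths are not non-increasing. Its Laplace exponent is
\[
\psi(\theta)=\gamma\theta+\tfrac12\sigma^2\theta^2+\int_0^\infty\left(\ee^{-\theta z}-1+\theta z\ind_{\{z\le1\}}\right)\nu(\diff z),\qquad\theta\ge0 .
\]
We write $\bar\nu(u)=\nu(u,\infty)$ and say that $X$ has a \emph{log-convex tail} if $\nu=0$ or if $\bar\nu$ is positive and log-convex on $(0,\infty)$. Let $\Phi(p)$ be the largest root of $\psi=p$. The scale function $W$ vanishes on $(-\infty,0)$, is continuous and non-decreasing on $[0,\infty)$, and has Laplace transform $1/\psi$ on $(\Phi(0),\infty)$; see \cite{KKR}. We denote by $\e_x$ the expectation when $X_0=x$, and by $\tau_b^+$ and $\tau_b^-$ the first passage times of $X$ strictly above and strictly below $b$.

\subsection{Optimisation problem}

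Fix a discount rate $q>0$ and a \emph{liquidation level} $d\in[-\infty,0]$, and set $E=[d,\infty)\cap\reals$. A \emph{bankruptcy rate function} is any non-increasing right-continuous function $\omega\colon E\to[0,\infty)$. We put $\omega_q=q+\omega$ and, for convenience, $\omega=\omega(d)$ below $d$.

A strategy $\pi$ is an adapted, non-decreasing, right-continuous process $L^\pi$ with $L^\pi_{0-}=0$, and the controlled surplus is $U^\pi=X-L^\pi$. The strategy is admissible if no payment leaves the surplus negative, that is, if $\int_{[0,\infty)}\ind_{\{U^\pi_t<0\}}\diff L^\pi_t=0$. With $\mathbf e_1$ a unit exponential variable independent of the filtration, set
\[
\kappa^\pi=\inf\{t\ge0\colon U^\pi_t<d\},\qquad T^\pi=\kappa^\pi\wedge\inf\Big\{t>0\colon\int_0^t\omega(U^\pi_s)\diff s>\mathbf e_1\Big\}.
\]
The performance function of $\pi$ and the value function are
\[
v_\pi(x)=\e_x\Big[\int_{[0,T^\pi]}\ee^{-qt}\diff L^\pi_t\Big],\qquad v_*(x)=\sup_{\pi\text{ admissible}}v_\pi(x).
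\]
An admissible strategy is \emph{optimal} if $v_\pi(x)=v_*(x)$ for all $x$. The model of \cite{MR} has $d=-\infty$, and that of \cite{BER} has $d=0$.

\subsection{Contributions and organisation of the paper}

Our main result, Theorem~\ref{thm:main}, says that a barrier is optimal if $X$ has a log-convex tail and $(d,\omega)$ satisfies Condition~(C) of Definition~\ref{def:C}. For $d=-\infty$ this condition means that $\omega$ is constant on $[0,\infty)$, so the theorem of \cite{MR} is included. For $d=0$ it means that
\[
(q+\omega)^{-5/4}\quad\text{is concave on }[0,\infty).
\]
Theorem~\ref{thm:converse} shows that, in these two cases, Condition~(C) is also necessary for a result valid for all log-convex tails (and, when $d=0$, for all shifts of $\omega$). For instance, if $d=0$ and $\omega(x)=\phi\ee^{-\alpha x}$ with $\alpha>0$, then a barrier is optimal for every SNLP with a log-convex tail exactly when $\phi\le4q/5$. For $-\infty<d<0$, Condition~(C) contains an extra bound on the decay of the intensity, and we do not know whether that bound can be removed.

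In \cite{MR}, the Omega scale function is written on $(0,\infty)$ as a mixture of translates of classical scale functions, so its derivative inherits log-convexity from \cite{LR}. This is no longer possible when $\omega$ varies on $(0,\infty)$. We keep the mixture idea for negative levels. At positive levels we use a new inequality for log-convex kernels, Lemma~\ref{lem:key}, which is where the exponent $5/4$ comes from.

Section~\ref{sec:scale} deals with Omega scale functions and the convexity of their derivatives. Section~\ref{sec:problem} computes the value of a barrier strategy and states the two optimality theorems. These are proved in Sections~\ref{sec:proof} and~\ref{sec:sharp}, and the latter ends with examples. Lemma~\ref{lem:key} is proved in the appendix.

\section{Scale functions}\label{sec:scale}

Derivatives are taken from the right whenever this matters. Throughout, $\varphi_n$ is a smooth probability density supported in $[1/n,2/n]$.

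\subsection{The condition on the bankruptcy rate function}

\begin{definition}\label{def:C}
The pair $(d,\omega)$ satisfies Condition~\textup{(C)} if there is a continuous function $r\colon E\to[q,\infty)$ such that:
\begin{enumerate}
\item[(C1)] $r\le\omega_q$ on $E$, with equality on $[0,\infty)$;
\item[(C2)] $r^{-5/4}$ is concave on $E$;
\item[(C3)] in the case $-\infty<d<0$ only, $x\mapsto\sqrt{x-d}\,r(x)$ is non-decreasing on $E$.
\end{enumerate}
\end{definition}

A positive concave function on $E$ is non-decreasing, and it is constant if $E=\reals$. Hence $r$ is non-increasing, and Condition~(C) takes the forms announced above for $d=-\infty$ and $d=0$. Both (C2) and (C3) hold if $r^{-2}$ is concave. For smooth $r$, (C2) reads $rr''\ge\frac94(r')^2$.

\subsection{Omega scale functions}

Let $r\ge0$ be measurable and locally bounded on $[y,\infty)$. By \cite[Section~2]{LP}, the equation
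\begin{equation}\label{eq:volterra}
\cW^r(x,y)=W(x-y)+\int_y^xW(x-u)r(u)\cW^r(u,y)\diff u,\qquad x\ge y,
\end{equation}
has a unique locally bounded solution, given by its Neumann series. We set $\cW^r(x,y)=0$ for $x<y$. The same reference gives, for $x\le b$ and $b>y$,
\begin{equation}\label{eq:exit}
\e_x\Big[\ee^{-\int_0^{\tau_b^+}r(X_t)\diff t};\ \tau_b^+<\tau_y^-\Big]=\frac{\cW^r(x,y)}{\cW^r(b,y)}.
\end{equation}
The scale function of our problem is
\[
\cH(x)=\cW^{\omega_q}(x,d)\quad\text{if }d>-\infty,\qquad \cH(x)=\lim_{y\to-\infty}\frac{\cW^{\omega_q}(x,y)}{\cW^{\omega_q}(1,y)}\quad\text{if }d=-\infty.
\]
The limit exists in $(0,\infty)$ by monotone convergence in \eqref{eq:exit}. Up to a constant factor, it is the function used in \cite{MR,V}. In both cases, for $x\le b$ and $b>d$,
\begin{equation}\label{eq:exitH}
\e_x\Big[\ee^{-\int_0^{\tau_b^+}\omega_q(X_t)\diff t};\ \tau_b^+<\tau_d^-\Big]=\frac{\cH(x)}{\cH(b)}.
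\end{equation}

\begin{lemma}\label{lem:H}
The function $\cH$ is increasing and log-concave on $(d,\infty)$, and $\eta:=\cH'/\cH\ge\Phi(q)$ there. If $d>-\infty$ and $r$ is as in Definition~\ref{def:C}, then
\begin{equation}\label{eq:mixture}
\cH(x)=\cW^r(x,d)+\int_d^0\cW^r(x,y)\big(\omega_q(y)-r(y)\big)\cH(y)\diff y,\qquad x\ge d.
\end{equation}
\end{lemma}

\begin{proof}
Fix $l>0$. By \eqref{eq:exitH}, spatial homogeneity and the monotonicity of $\omega$, the ratio $\cH(x)/\cH(x+l)$ is non-decreasing in $x$ and is at most $\ee^{-\Phi(q)l}$. Thus $\log\cH$ is increasing and midpoint concave, which gives the first assertion. Identity \eqref{eq:mixture} is the usual perturbation formula; see, e.g., \cite{AGV}. Indeed, by \eqref{eq:volterra} and Fubini's theorem, both of its sides solve
\[
g(x)=W(x-d)+\int_d^xW(x-u)\big[r(u)g(u)+(\omega_q(u)-r(u))\cH(u)\big]\diff u,
\]
and this equation has only one locally bounded solution.
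\end{proof}

When $d=0$, we set $\eta(0)=\eta(0+)\in(0,\infty]$. Our first main result is the following.

\begin{theorem}\label{thm:convex}
Assume that $X$ has a log-convex tail.
\begin{enumerate}
\item Let $r\colon[y,\infty)\to[q,\infty)$ be continuous. If $r^{-5/4}$ is concave and $\sqrt{x-y}\,r(x)$ is non-decreasing, then $\cW^r(\cdot,y)$ has a convex derivative on $(y,\infty)$.
\item If $d<0$ and Condition~\textup{(C)} holds, then $\cH$ has a convex derivative on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:convex}}

With $\gamma_1=\gamma-\bar\nu(1)$, the generator of $X$ can be written as
\begin{equation}\label{eq:generator}
\Gamma g(x)=\gamma_1g'(x)+\frac{\sigma^2}2g''(x)+\int_0^\infty\big(g'(x)\ind_{\{u\le1\}}-g'(x-u)\big)\bar\nu(u)\diff u.
\end{equation}
We call $X$ a \emph{smooth model} if it is a Cram\'er--Lundberg process, with premium rate $c>0$, whose tail $k=\bar\nu$ is positive, log-convex and of class $C^\infty[0,\infty)$. Then $\psi(\theta)=\theta(c-\int_0^\infty\ee^{-\theta u}k(u)\diff u)$, so $cW=1+k*W$ on $[0,\infty)$. By \eqref{eq:volterra}, the function $g=\cW^r(\cdot,y)$ therefore satisfies $cg(x)=1+\int_y^x(k(x-u)+r(u))g(u)\diff u$. It is locally Lipschitz on $[y,\infty)$ and, for right-continuous $r$,
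\begin{equation}\label{eq:CL}
cg'(x)=\int_{[y,x]}k(x-u)\diff g(u)+r(x)g(x),\qquad x\ge y,
\end{equation}
where $\diff g$ has an atom of mass $1/c$ at $y$.

We call $r\colon[y,\infty)\to[q,\infty)$ a \emph{smooth rate} if it is of class $C^\infty$ and $(r^{-5/4})''<0$. In a smooth model with a smooth rate, $g\in C^\infty[y,\infty)$. A positive concave function $R$ on $[y,\infty)$ satisfies $(x-y)R'(x)\le R(x)$. Hence a smooth rate satisfies, with $\beta=-r'/r$,
\begin{equation}\label{eq:rate}
r''/r>\tfrac94\beta^2\qquad\text{and}\qquad0\le(x-y)\beta(x)\le\tfrac45 .
\end{equation}
The function $\sqrt{x-y}\,r(x)$ is non-decreasing if and only if $(x-y)\beta(x)\le\frac12$ for all $x$.

\begin{lemma}\label{lem:approx}
\begin{enumerate}
\item If $X$ has a log-convex tail, there are smooth models $X^n$ such that $\psi_n\to\psi$ pointwise, and $\Gamma_ng\to\Gamma g$ pointwise and boundedly for each $g\in C_c^\infty(\reals)$. Moreover, if $r_n\ge0$ are uniformly bounded and converge pointwise to $r$, then $\cW_n^{r_n}(\cdot,y)\to\cW^r(\cdot,y)$ locally uniformly on $(y,\infty)$.
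\item If $r\colon[y,\infty)\to[q,\infty)$ is continuous and $r^{-5/4}$ is concave, then $r$ is the pointwise limit of uniformly bounded smooth rates $r_n$. If $\sqrt{x-y}\,r(x)$ is non-decreasing, the $r_n$ can be chosen with the same property.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Set
\[
k_n(u)=\int\bar\nu(u+s)\varphi_n(s)\diff s+\Big(\frac{\sigma^2}2+\frac1n\Big)n^2\ee^{-nu},\qquad c_n=\gamma_1+\int_0^1k_n(u)\diff u.
\]
The function $k_n$ is smooth, decreases to zero, and is log-convex as a mixture of log-convex functions. The operator $\Gamma_n$ is \eqref{eq:generator} with $(0,k_n)$ in place of $(\sigma,\bar\nu)$. The first term of $k_n$ is dominated by $\bar\nu$ and converges to it, and the second produces $\frac12\sigma^2g''$ in the limit. This gives the convergence of $\Gamma_ng$ and, with $g(x)=\ee^{\theta x}$, that of $\psi_n$. Since $c_n\theta\ge\psi_n(\theta)$ and $\psi(\theta)>0$ for some $\theta$, we have $c_n>0$ after discarding finitely many terms.

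By the continuity theorem for Laplace transforms, $W_n\to W$ on $(0,\infty)$. These functions are monotone, so they are locally bounded uniformly in $n$. On a bounded interval, the $j$th term of the Neumann series of \eqref{eq:volterra} is thus at most $C^{j+1}/j!$, and dominated convergence gives $\cW_n^{r_n}(x,y)\to\cW^r(x,y)$ for $x>y$. The convergence is locally uniform because the functions are monotone and the limit is continuous.

(2) Let $R=r^{-5/4}$ and $S(x)=q^{-5/4}(1-\frac12\ee^{y-x})$, and define
\[
r_n(x)^{-5/4}=\Big(1-\frac1n\Big)\int R(x+s)\varphi_n(s)\diff s+\frac1nS(x).
\]
These are uniformly bounded smooth rates converging to $r$. The extra property of $r$ means that $(x-y)R'(x)\le\frac58R(x)$. This linear inequality passes to $R(\cdot+s)$ for $s>0$, and it holds for $S$.
\end{proof}

The next lemma is the main step of the paper. Its proof is given in Appendix~\ref{app:key}.

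\begin{lemma}\label{lem:key}
Let $k\in C^2[0,\infty)$ be positive, non-increasing and log-convex. Let $z\ge0$, $\xi\in\reals$, $\beta\ge0$ and $f>0$. Let $\rho$ be a positive measure on $[0,z]$, of total mass $1/\eta\in(0,\infty)$, such that $\rho(\diff u)\ge(1-\xi u)\diff u$ on $[0,z]$. Set
\[
I_0=\int k\,\diff\rho,\qquad I_1=k(0)+\int k'\diff\rho,\qquad I_2=\xi k(0)+k'(0)+\int k''\diff\rho,
\]
and assume that
\begin{equation}\label{eq:keyhyp}
I_1-\xi I_0=f\,(\xi-\eta+\beta).
\end{equation}
If $\beta z\le\frac12$, or if $\xi=0$ and $\beta z\le\frac45$, then
\begin{equation}\label{eq:key}
I_2+f\big(\tfrac94\beta^2-2\beta\eta+\xi\eta\big)\ge0 .
\end{equation}
\end{lemma}

We now prove part (1) of the theorem, first for a smooth model and a smooth rate. The argument is an induction along the half-line, in the spirit of the proof by de Bruijn \& Erd\H{o}s \cite{BE} that a log-convex sequence has a log-convex renewal sequence. Let $g=\cW^r(\cdot,y)$, and note that $g'>0$ by \eqref{eq:CL}. We claim that, for $x\ge y$,
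\begin{equation}\label{eq:induction}
g'\text{ is convex on }[y,x]\quad\Longrightarrow\quad g'''(x)>0 .
\end{equation}
Multiply $g$ by a constant so that $g'(x)=1$. Take $z=x-y$, $\xi=g''(x)$, $\eta=1/g(x)$, $\beta=\beta(x)$ and $f=r(x)g(x)$. Let $\rho$ be the image of $\diff g|_{[y,x]}$ under $u\mapsto x-u$. Since $g'$ lies above its tangent at $x$, we have $\rho(\diff u)\ge(1-\xi u)\diff u$. The numbers $I_0,I_1,I_2$ are the integral in \eqref{eq:CL} and its first two derivatives at $x$. Thus \eqref{eq:CL} and its derivatives read
\[
c=I_0+f,\qquad c\xi=I_1+f(\eta-\beta),\qquad cg'''(x)=I_2+f\Big(\frac{r''(x)}{r(x)}-2\beta\eta+\xi\eta\Big).
\]
The first two equalities give \eqref{eq:keyhyp}. As $\beta z\le\frac12$, the third, together with \eqref{eq:rate} and \eqref{eq:key}, gives \eqref{eq:induction}. Taking $x=y$, we get $g'''(y)>0$, and \eqref{eq:induction} rules out a first zero of $g'''$. Hence $g'''>0$ on $[y,\infty)$.

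A continuous function on an open interval has a convex derivative if and only if its third distributional derivative is non-negative. This property is stable under positive mixtures and under locally bounded pointwise limits. Part (1) therefore follows from Lemma~\ref{lem:approx}.

If $-\infty<d<0$, then by (C2) and (C3), part (1) applies to $r$ on $[y,\infty)$ for each $y\in[d,0]$. Part (2) then follows from \eqref{eq:mixture}. If $d=-\infty$, then $r$ is constant, so Condition~(C) also holds for every finite liquidation level. It remains to pass to the limit in the definition of $\cH$. \qed

\section{Optimisation problem}\label{sec:problem}

\subsection{Performance function}

Integrating out $\mathbf e_1$, as in \cite[Lemma~3.1]{MR}, we obtain
\begin{equation}\label{eq:perf}
v_\pi(x)=\e_x\Big[\int_{[0,\kappa^\pi]}Y_t\,\diff L^\pi_t\Big],\qquad\text{where}\quad Y_t=\ee^{-\int_0^t\omega_q(U_s^\pi)\diff s}.
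\end{equation}

\subsection{Barrier strategies}

The barrier strategy at level $b\ge0$ is $L_t^b=(\sup_{s\le t}X_s-b)^+$. It is admissible, and we write $v_b$ for its performance function. The following formula is familiar from \cite{APP,MR}. We include a proof because our assumptions are weaker.

\begin{proposition}\label{prop:barrier}
For every $X$, $d$, $\omega$ and $b\ge0$,
\[
v_b(x)=\begin{cases}0&\text{if }x<d,\\ \cH(x)/\cH'(b)&\text{if }d\le x<b,\\ x-b+1/\eta(b)&\text{if }x\ge b.\end{cases}
\]
\end{proposition}

\begin{proof}
By \eqref{eq:exitH} and the strong Markov property, it is enough to show that $v_b(b)=1/\eta(b)$. A change of variables in \eqref{eq:perf} gives $v_b(b)=\int_0^\infty p_b(l)\diff l$, where
\[
p_b(l)=\e_b\big[Y_{\tau_{b+l}^+};\ U_t^b\ge d\text{ for all }t\le\tau_{b+l}^+\big]
\]
and $Y_\infty=0$. The strong Markov property yields $p_b(l)=p_b(l/n)^n$. Up to time $\tau_{b+l}^+$ we have $X-l\le U^b\le X$, so for $b>d$,
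\[
\cH(b-l)/\cH(b)\le p_b(l)\le\cH(b)/\cH(b+l).
\]
Hence $p_b(l)=\ee^{-\eta(b)l}$ at each $b$ where the concave function $\log\cH$ is differentiable. The law of $U^b-b$ started from zero does not depend on $b$, and $\omega$ is right-continuous, so $p_b(l)$ is right-continuous in $b$. The same is true of $\eta$, and the identity extends to all $b\ge0$.
\end{proof}

Suppose now that $X$ has a log-convex tail and that Condition~(C) holds. Then $\cH'$ is a continuous map from $[0,\infty)$ to $(0,\infty]$, finite on $(0,\infty)$. For $d<0$, this follows from Theorem~\ref{thm:convex} and Lemma~\ref{lem:H}. For $d=0$, we use two standard facts \cite{KKR}: $W\in C^1(0,\infty)$ because $\bar\nu$ is continuous, and $W'(0+)$ exists in $[0,\infty]$ and is positive if $W(0)=0$. The claim then follows from \eqref{eq:volterra}, which gives $\cH'=W'+W(0)\omega_q\cH+W'*(\omega_q\cH)$. In all cases $\cH'\ge\Phi(q)\cH$ tends to infinity, so we can define
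\begin{equation}\label{eq:bstar}
b^*=\text{the largest minimiser of }\cH'\text{ on }[0,\infty).
\end{equation}

\subsection{Solution of the control problem}

\begin{theorem}\label{thm:main}
If $X$ has a log-convex tail and $(d,\omega)$ satisfies Condition~\textup{(C)}, then the barrier strategy at the level $b^*$ given by \eqref{eq:bstar} is optimal, and
\[
v_*(x)=\frac{\cH(x\wedge b^*)}{\cH'(b^*)}+(x-b^*)^+,\qquad x\in\reals.
\]
\end{theorem}

\begin{remark}
Theorem~3.1 of \cite{MR} is contained in the case $d=-\infty$, $r\equiv q$. Taking $\omega$ right-continuous at negative levels is no restriction: there the controlled process moves like $X$, so it spends no time at any given level.
\end{remark}

For the two extreme liquidation levels, there is a converse.

\begin{theorem}\label{thm:converse}
Let $\omega$ be a bankruptcy rate function.
\begin{enumerate}
\item Let $d=0$. The function $(q+\omega)^{-5/4}$ is concave if and only if, for every $y\ge0$ and every $X$ with a log-convex tail, the problem with bankruptcy rate function $\omega(y+\cdot)$ has an optimal barrier strategy.
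\item Let $d=-\infty$. The function $\omega$ is constant on $[0,\infty)$ if and only if, for every $X$ with a log-convex tail, the problem has an optimal barrier strategy.
\end{enumerate}
Counterexamples can be taken to be Cram\'er--Lundberg processes with exponential claims in \textup{(1)}, and Brownian motions with drift in \textup{(2)}.
\end{theorem}

Replacing $\omega$ by $\omega(y+\cdot)$ amounts to raising the liquidation level from $0$ to $y$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first establish the variational inequalities in smooth models. We then pass to the limit in their weak form, which is all that the verification step needs.

\subsection{Variational inequalities}

Let $d>-\infty$ and consider a smooth model. If $g$ vanishes below $d$ and is locally Lipschitz on $[d,\infty)$, then, in the sense of distributions on $(d,\infty)$,
\begin{equation}\label{eq:CLgen}
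(\Gamma-\omega_q)g(x)=cg'(x)-\int_{[d,x]}\big(k(x-u)+\omega_q(x)\big)\diff g(u).
\end{equation}
By \eqref{eq:CL}, this expression vanishes for $g=\cH$.

\begin{lemma}\label{lem:VI}
Let $X$ be a smooth model, let $d>-\infty$, and suppose that Condition~\textup{(C)} holds with a smooth rate $r$. Then there is $b\ge0$ such that $v_b'\ge1$ on $(0,\infty)$ and $(\Gamma-\omega_q)v_b\le0$ on $(d,\infty)$.
\end{lemma}

\begin{proof}
For any $b$ we have $(\Gamma-\omega_q)v_b=0$ on $(d,b)$, so the second inequality only needs to be checked above $b$.

\emph{The case $d<0$.} Take $b=b^*$, so that $v_b'\ge1$ on $(0,\infty)$. By Theorem~\ref{thm:convex}, $\cH'$ is non-decreasing on $[b,\infty)$, and we can use the comparison argument of Loeffen \cite{L}. For $x>b$, we have $\diff v_b\ge\diff\cH/\cH'(x)$ on $[d,x]$ and $v_b'(x)=1$. So \eqref{eq:CLgen} gives $(\Gamma-\omega_q)v_b(x)\le(\Gamma-\omega_q)\cH(x)/\cH'(x)=0$.

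\emph{The case $d=0$.} Here $r=\omega_q$, and Theorem~\ref{thm:convex} is not available because (C3) is not assumed. Let $b=\inf\{x\ge0\colon\cH''(x)\ge0\}$, which is finite since $\cH'\to\infty$. Then $v_b'\ge1$ on $(0,\infty)$, and $m(\diff u)=\diff v_b(u)-\ind_{\{u\ge0\}}\diff u$ is a positive measure carried by $[0,b]$. For $x\ge b$, set
\[
F(x)=\Gamma v_b(x)=c-\int_0^xk(u)\diff u-\int k(x-u)m(\diff u),\qquad Q(x)=\frac{F(x)}{r(x)v_b(x)}.
\]
These functions are smooth on $[b,\infty)$, and we must show that $Q\le1$. Equation \eqref{eq:CL} and its derivative at $b$ give $Q(b)=1$ and $(rv_b)'(b)-F'(b)=c\cH''(b)/\cH'(b)\ge0$. Thus $Q'(b)\le0$.

By the log-convexity of $k$, the function
\[
\frac{F'(x)}{k(x)}=\int\frac{-k'(x-u)}{k(x-u)}\,\frac{k(x-u)}{k(x)}\,m(\diff u)-1
\]
is non-increasing. Once $F'$ is negative it therefore stays negative, and $\{Q>0\}$ is an interval $[b,x_0)$ with $x_0\le\infty$.

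Let $x\in[b,x_0)$ be such that $Q'(x)=0$. We apply Lemma~\ref{lem:key} with $z=x$, $\xi=0$, $\eta=1/v_b(x)$, $\beta=\beta(x)$ and $f=F(x)$, and with $\rho$ the image of $\diff v_b|_{[0,x]}$ under $u\mapsto x-u$. Then $I_1=-F'(x)$ and $I_2=-F''(x)$. The equality $Q'(x)=0$ is exactly \eqref{eq:keyhyp}, and $\beta z\le\frac45$ by \eqref{eq:rate}. From \eqref{eq:rate} and \eqref{eq:key},
\[
r(x)v_b(x)Q''(x)=-I_2-f\Big(\frac{r''(x)}{r(x)}-2\beta\eta\Big)<0 .
\]
It follows that $Q'<0$ immediately to the right of $b$, and that $Q'$ has no first zero in $(b,x_0)$. Hence $Q\le1$ on $[b,x_0)$, while $Q\le0$ on $[x_0,\infty)$.
\end{proof}

\subsection{Verification procedure}

Let $\Gamma^*$ be the generator of $-X$, which is the formal adjoint of $\Gamma$. For $\chi\in C_c^\infty(\reals)$, the function $\Gamma^*\chi$ is bounded and vanishes to the right of the support of $\chi$.

\begin{lemma}\label{lem:verification}
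Let $d>-\infty$. Let $h\colon\reals\to[0,\infty)$ be right-continuous, non-decreasing and zero on $(-\infty,d)$. Assume that $h(x)-x$ is non-decreasing on $[0,\infty)$ and that
\begin{equation}\label{eq:weak}
\int h\,(\Gamma^*\chi-\omega_q\chi)\,\diff x\le0\qquad\text{for all }0\le\chi\in C_c^\infty(d,\infty).
\end{equation}
Then $h\ge v_*$.
\end{lemma}

\begin{proof}
Fix $n$ and set $g(x)=\int h(x+s)\varphi_n(s)\diff s$. This function is smooth and non-negative, it vanishes near $-\infty$, and $g'\ge1$ on $[0,\infty)$. For $x\ge d$, take $\chi=\varphi_n(\cdot-x)$ in \eqref{eq:weak}. Since $\omega$ is non-increasing,
\[
\Gamma g(x)\le\int\omega_q(x+s)h(x+s)\varphi_n(s)\diff s\le\omega_q(x)g(x).
\]
Let $\pi$ be admissible, drop it from the notation, and let $L^c$ be the continuous part of $L$. By It\^o's formula there is a local martingale $M$, with $M_0=0$, such that
\begin{align*}
Y_tg(U_t)=g(x)&+\int_0^tY_s(\Gamma-\omega_q)g(U_s)\diff s-\int_0^tY_sg'(U_s)\diff L^c_s\\
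&-\sum_{0\le s\le t}Y_s\big\{g(U_s+\Delta L_s)-g(U_s)\big\}+M_t .
\end{align*}
We have $U_s\ge d$ for $s<\kappa$, and $U_s\ge0$ for $\diff L$-almost every $s$. Consequently $\int_{[0,t\wedge\kappa]}Y_s\diff L_s\le g(x)+M_{t\wedge\kappa}$. Localisation and monotone convergence give $v_\pi(x)\le g(x)$. Finally, $g(x)\to h(x)$ as $n\to\infty$.
\end{proof}

We complete the proof of the theorem in three steps.

\emph{Step 1: if $d>-\infty$, some barrier in $[0,1/\Phi(q)]$ is optimal.} Take $X^n$ and $r_n$ from Lemma~\ref{lem:approx}, with $y=d$. Define bankruptcy rate functions $\omega_n$ by $q+\omega_n=\max(r_n,\omega_q)$ on $[d,0)$ and $q+\omega_n=r_n$ on $[0,\infty)$. They satisfy Condition~(C) with the smooth rates $r_n$, and $\omega_n\to\omega$ boundedly. Hence $\cH_n\to\cH$ locally uniformly on $(d,\infty)$.

Let $b_n$ be the level given by Lemma~\ref{lem:VI} in the $n$th model, let $h_n$ be its performance function in that model, and set $s_n=h_n(b_n)=1/\eta_n(b_n)$. Since $h_n'\ge1$ on $(0,\infty)$, Lemma~\ref{lem:H} gives $b_n\le s_n\le1/\Phi_n(q)$. Also $\Phi_n(q)\to\Phi(q)$, because $\psi_n\to\psi$. Along a subsequence, then, $b_n\to b$ and $s_n\to s$, with $b\le s\le1/\Phi(q)$. The functions $h_n$ converge almost everywhere, and locally boundedly, to
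\[
h(x)=\begin{cases}0&\text{if }x<d,\\ s\,\cH(x)/\cH(b)&\text{if }d\le x<b,\\ x-b+s&\text{if }x\ge b.\end{cases}
\]
Each $h_n$ satisfies the hypotheses of Lemma~\ref{lem:verification} in its own model. By Lemma~\ref{lem:approx} and dominated convergence, $h$ satisfies them in the original model. So $h\ge v_*$.

For $b<x<x'$ and $n$ large, the log-concavity of $\cH_n$ gives
\[
s_n\,\frac{\log\cH_n(x')-\log\cH_n(x)}{x'-x}\le s_n\eta_n(b_n)=1 .
\]
Letting $n\to\infty$, then $x'\downarrow x$, then $x\downarrow b$, we obtain $s\le1/\eta(b)$. By Proposition~\ref{prop:barrier}, $h\le v_b$. Therefore $v_b=v_*$.

\emph{Step 2: some barrier is optimal if $d=-\infty$.} Step~1 applies to the problem with liquidation level $-n$, whose performance functions we mark with a superscript $n$. It gives optimal levels $b_n\le1/\Phi(q)$, which converge to some $b$ along a subsequence. For every admissible $\pi$ we have $v_\pi^n\le v^n_{b_n}\le v_{b_n}$, and $v_\pi^n\uparrow v_\pi$ by monotone convergence. Moreover $v_{b_n}\to v_b$, by Proposition~\ref{prop:barrier} and the continuity of $\cH'$. Thus $v_\pi\le v_b$.

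\emph{Step 3: the level $b^*$ is optimal.} By Proposition~\ref{prop:barrier}, for every $b\ge0$ we have $v_b(x)/\cH(x)\to1/\cH'(b)$ as $x\downarrow0$. (If $b=0$ and $\cH(0)=0$, then $\eta(0)=\infty$ and $v_0(x)=x$.) An optimal level $b$ must therefore minimise $\cH'$, and so $b\le b^*$. Then $v_{b^*}=v_b$ on $(-\infty,b]$, and $v_{b^*}'\ge1=v_b'$ on $(b,\infty)$. Hence $v_{b^*}\ge v_b=v_*$. \qed

\section{Sharpness with respect to the bankruptcy rate function}\label{sec:sharp}

In both parts of Theorem~\ref{thm:converse}, sufficiency follows from Theorem~\ref{thm:main}. To prove necessity, we construct models in which zero is the only candidate barrier and yet is not optimal. In these models $\cH(0)$ and $\cH'(0)$ are positive and finite, and $v_0(x)=s+x$ on $[0,\infty)$, with $s=1/\eta(0)$. On $[0,\infty)$, set
\[
G=(\omega_q-\Gamma)v_0,\qquad g=\cH'/\cH'(0)-1 .
\]

\begin{lemma}\label{lem:obstruction}
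Let $X$ be a Cram\'er--Lundberg process with exponential claims and $d=0$, or a Brownian motion with drift and $d=-\infty$. If $g>0$ on $(0,\infty)$ and $G$ takes a negative value, then no barrier strategy is optimal.
\end{lemma}

\begin{proof}
For $b>0$ we have $v_b(0)=\cH(0)/\cH'(b)<v_0(0)$, so the barrier at $b$ is not optimal. As $G$ is right-continuous, it is negative on an open interval $J$ with compact closure in $(0,\infty)$. Starting from $x\in J$, pay nothing until the exit time $\tau$ from $J$, and use the barrier at zero afterwards. By Dynkin's formula this strategy earns $v_0(x)-\e_x\int_0^\tau Y_tG(X_t)\diff t>v_0(x)$.
\end{proof}

\subsection{Liquidation at zero}

In this subsection, $d=0$ and $r=\omega_q$.

\begin{proposition}\label{prop:necessary}
Assume that $r$ has a finite right derivative at zero, and that a barrier is optimal for every Cram\'er--Lundberg process with exponential claims. Then
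\begin{equation}\label{eq:necessary}
r(x)(s+x)-r(0)s\ge s\big(r(0)+sr'(0)\big)\big(1-\ee^{-x/s}\big)\qquad\text{for all }s,x>0 .
\end{equation}
In particular, $r(x)\ge r(0)+r'(0)x$ for all $x>0$. If $r$ has a second-order expansion at zero, then also $r(0)r''(0)\ge\frac94r'(0)^2$.
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:necessary} fails for some $s$ and $x$. Keep this $s$ fixed and, for $\alpha>0$, set
\[
P_\alpha(x)=\frac{r(x)(s+x)-r(0)s}{1-\ee^{-\alpha x}},\qquad A_\alpha=\inf_{x>0}P_\alpha(x)>-\infty .
\]
Since $P_\alpha(0+)=(r(0)+sr'(0))/\alpha$, we have $A_\alpha<P_\alpha(0+)$ for all $\alpha$ close to $1/s$. Whether $A_\alpha$ is negative does not depend on $\alpha$. Fix such an $\alpha$, taking $\alpha<1/s$ if $A_\alpha<0$ and $\alpha>1/s$ otherwise. For small $\varepsilon>0$, the numbers
\[
\lambda=\frac{A_\alpha+\varepsilon}{s-1/\alpha},\qquad c=s\big(\lambda+r(0)\big)
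\]
are then positive. Consider the model with premium rate $c$ and tail $k(u)=\lambda\ee^{-\alpha u}$. Equation \eqref{eq:CL} gives $\eta(0)=1/s$, and \eqref{eq:CLgen} gives
\[
G(x)=(1-\ee^{-\alpha x})\big(P_\alpha(x)-A_\alpha-\varepsilon\big).
\]
Thus $G\ge-\varepsilon$, and $G$ takes a negative value. Also $G(x)\ge\delta x$ on $[0,\delta]$, for some $\delta>0$ that does not depend on small $\varepsilon$. By \eqref{eq:CL} and \eqref{eq:CLgen},
\[
cg(x)=G(x)+\int_0^x\big(k(x-u)+r(x)\big)g(u)\diff u .
\]
The kernel is at least $q$, so $g(x)\ge\delta x/c$ on $[0,\delta]$. For $x>\delta$, the sum of $G(x)$ and the integral over $[0,\delta]$ is at least $q\delta^3/(2c)-\varepsilon$. This is positive for small $\varepsilon$, because $c$ stays bounded. On $(\delta,\infty)$, $g$ then solves a Volterra equation with positive kernel and positive forcing term. So $g>0$ on $(0,\infty)$, and Lemma~\ref{lem:obstruction} gives a contradiction. This proves \eqref{eq:necessary}.

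Dividing \eqref{eq:necessary} by $s$ and letting $s\to\infty$ gives $r(x)\ge r(0)+r'(0)x$. The two sides of \eqref{eq:necessary} agree to first order at $x=0$. Comparing the second-order terms gives $s^2r''(0)+3sr'(0)+r(0)\ge0$ for all $s>0$. As $r'(0)\le0$, the last assertion follows.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:converse}(1)]
Apply Proposition~\ref{prop:necessary} to the shifts of $r$. At each point $y$ where $r$ is differentiable, we get
\begin{equation}\label{eq:tangent}
r(y+x)\ge r(y)+r'(y)x,\qquad x>0 .
\end{equation}
We claim that $r$ is convex. If not, there are $x_1<x_2<x_3$ and an affine function $\ell$ such that $D=r-\ell$ vanishes at $x_1$ and $x_3$, while $D(x_2)>0$. Let $x_0=\sup\{x<x_2\colon D(x)\le0\}$. Since $D$ has only downward jumps, $D(x_0)\le0$, and $D>0$ on $(x_0,x_2]$. Since $r$ is non-increasing, $\int_{x_0}^{x_2}D'\ge D(x_2)-D(x_0)>0$. So there is $y<x_2$ with $D(y)>0$ and $D'(y)>0$. Then \eqref{eq:tangent} gives $D(x_3)>0$, a contradiction.

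Being convex, $r$ has a second-order expansion almost everywhere, in which $r''$ is the density of the absolutely continuous part of the positive measure $\diff r'$. Proposition~\ref{prop:necessary} now gives $r\,\diff r'\ge\frac94(r')^2\diff x$. This says that $r^{-5/4}$ is concave.
\end{proof}

\subsection{No liquidation level}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:converse}(2)]
Suppose that $\omega(x_1)<\omega(0)$ for some $x_1>0$. Let $X_t=X_0+\mu t+\sigma B_t$, where $B$ is a standard Brownian motion and $\mu\ge0$. Then
\begin{equation}\label{eq:ODE}
\tfrac12\sigma^2\cH''+\mu\cH'=\omega_q\cH,\qquad\text{that is,}\qquad\tfrac12\sigma^2(\eta'+\eta^2)+\mu\eta=\omega_q .
\end{equation}
We need three properties of $s(\mu)=1/\eta(0)$.

First, $\eta'\le0$ gives $\eta(0)\ge\Phi(\omega_q(0))$, and hence $s(\mu)\le\mu/\omega_q(0)+\sigma/\sqrt{2\omega_q(0)}$.

Second, let $N>0$ and $\vartheta=\sqrt{2\omega_q(-N)}/\sigma$. If $\eta(0)>\vartheta$, then $(\eta-\vartheta)'\le-(\eta-\vartheta)^2$ on $[-N,0]$. So in all cases $\eta(0)\le\vartheta+1/N$. Therefore $s(\mu)\to\infty$ as $\sigma\to\infty$, uniformly in $\mu\ge0$.

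Third, $s$ is continuous in $\mu$. Indeed, let $\tau$ be the hitting time of $1$ by $\sigma B$. By \eqref{eq:exitH} and Girsanov's theorem,
\[
\frac{\cH(0)}{\cH(1)}=\ee^{\mu/\sigma^2}\,\e\Big[\exp\Big(-\int_0^\tau\Big(\omega_q(\sigma B_t)+\frac{\mu^2}{2\sigma^2}\Big)\diff t\Big)\Big],
\]
which is continuous in $\mu$. Also $\cH(1)/\cH(0)=y_1(1)+y_2(1)/s(\mu)$, where $y_1$ and $y_2$ solve the linear equation in \eqref{eq:ODE} with initial data $(1,0)$ and $(0,1)$ at zero. These solutions depend continuously on $\mu$, and $y_2(1)>0$.

Here $G(x)=G_\mu(x)=\omega_q(x)(s(\mu)+x)-\mu$. By the second property, we can fix $\sigma$ so large that $G_\mu(x_1)<G_\mu(0)$ for all $\mu\ge0$. The function $j(\mu)=\inf_{x\ge0}G_\mu(x)$ is continuous, and $j(0)>0$. By the first property, $j(\mu)\le G_\mu(x_1)\to-\infty$ as $\mu\to\infty$. Let $\mu_0=\inf\{\mu\colon j(\mu)<0\}$. Then $j(\mu_0)=0$, and so $G_{\mu_0}(0)>0$. By right-continuity, there is $\delta>0$ such that $G_\mu\ge\delta$ on $[0,\delta]$ for all $\mu$ near $\mu_0$. From \eqref{eq:ODE},
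\[
g(x)=\frac2{\sigma^2}\int_0^x\ee^{-2\mu(x-u)/\sigma^2}\Big[G_\mu(u)+\omega_q(u)\int_0^ug(w)\diff w\Big]\diff u .
\]
Hence $g(x)\ge\delta'x$ on $[0,\delta]$, with $\delta'>0$ independent of $\mu$ near $\mu_0$. Choose such a $\mu$ with $-q\delta'\delta^2/2<j(\mu)<0$. The bracket is then positive up to a first zero of $g$ in $(0,\infty)$, so there is no such zero. By Lemma~\ref{lem:obstruction}, no barrier strategy is optimal.
\end{proof}

\subsection{Exponential and power functions}

Let $d=0$ and $\phi,\alpha>0$. For the two families below, the inequality $rr''\ge\frac94(r')^2$, with $r=\omega_q$, holds on $[0,\infty)$ as soon as it holds at zero. So no shifts are needed. By Theorem~\ref{thm:main} and Proposition~\ref{prop:necessary}, a barrier is optimal for every SNLP with a log-convex tail if and only if
\[
\begin{array}{ll}
\phi\le\frac45q,&\text{when }\omega(x)=\phi\,\ee^{-\alpha x};\\[3pt]
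(5\alpha-4)\phi\le4(\alpha+1)q,\quad&\text{when }\omega(x)=\phi\,(1+x)^{-\alpha}.
\end{array}
\]
In particular, power intensities with $\alpha\le4/5$ may be arbitrarily large. The function $(q+\phi\ee^{-\alpha x})^{-p}$ is concave when $\phi=q/p$. The first line thus shows that Theorem~\ref{thm:main} becomes false if $5/4$ is replaced by any $p\in(0,5/4)$.

For $-\infty<d<0$, Condition~(C) holds for $\omega(x)=\phi(1+x-d)^{-\alpha}+\omega_0(x)$, where $\alpha\le1/2$, $\phi>0$ is arbitrary, and $\omega_0$ is any bankruptcy rate function vanishing on $[0,\infty)$.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Set $\Delta=I_1-\xi I_0$. By \eqref{eq:keyhyp}, the left-hand side of \eqref{eq:key} equals
\[
\Sigma=I_2+\eta\Delta+f\big(\eta-\tfrac32\beta\big)^2 .
\]
If $z=0$, then $\eta(I_2+\eta\Delta)=(k''+2\eta k'+\eta^2k)(0)$, which is non-negative because $kk''\ge(k')^2$.

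Let $z>0$. Put $z_0=1/\xi$ if $\xi z>1$, and $z_0=z$ otherwise. The statement is unchanged if we replace $k$ by $k(z_0\,\cdot)$, replace $\rho$ by $1/z_0$ times its image under $u\mapsto u/z_0$, and replace $(z,\xi,\eta,\beta,f)$ by $(z/z_0,z_0\xi,z_0\eta,z_0\beta,f/z_0)$. We may also multiply $k$ and $f$ by a common constant. So we can assume that
\[
k(1)=1,\qquad\xi\le1\le z,\qquad\text{and}\qquad z=1\ \text{ or }\ \xi=1 .
\]
The measure $m(\diff u)=\rho(\diff u)-(1-\xi u)\ind_{[0,1]}(u)\diff u$ is positive, with total mass
\begin{equation}\label{eq:mass}
M=1/\eta-1+\xi/2 .
\end{equation}
The function $a=-k'/k$ is non-negative and non-increasing, and $k''\ge a^2k$. Set
\[
M_j=\int a^jk\,\diff m\quad(j=0,1,2),\qquad K=\int_0^1uk(u)\diff u\ge\tfrac12 .
\]
Integrating by parts against $1-\xi u$ on $[0,1]$, we find
\begin{equation}\label{eq:basic}
\Delta=1-\xi+\xi^2K-M_1-\xi M_0,\qquad I_2\ge M_2-a(1)(1-\xi)+\xi .
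\end{equation}

\subsection*{Case 1: $\Delta\le0$}

We show that $I_2\ge-\eta\Delta$. Since $1-\xi+\xi^2/2>0$, we have $M_0>0$. Let $B=(M_2/M_0)^{1/2}$. Then $M_1\le BM_0$ by the Cauchy--Schwarz inequality. Also $a(1)(1-\xi)\le B(1-\xi)$, because either $\xi=1$ or $m$ is carried by $[0,1]$.

We first bound $M$ from below. For all $u\ge0$,
\begin{equation}\label{eq:kbounds}
k(u)\le\ee^{a(u)}\qquad\text{and}\qquad k(u)\le1+a(u)+a(u)^2K .
\end{equation}
This is clear for $u\ge1$. For $u<1$, it follows from $\log k(u)=\int_u^1a\le a(u)$ and from
\[
k(u)\le1+a(u)\int_u^1k,\qquad\int_u^1k=1-u+\int_u^1(w-u)a(w)k(w)\diff w\le1+a(u)K .
\]
The ratio $M/M_0$ is the mean of $1/k$ under the probability measure $k\,\diff m/M_0$. So \eqref{eq:kbounds} and Jensen's inequality give both $M/M_0\ge\ee^{-B}$ and $M/M_0\ge1/(1+B+B^2K)$. Let $K_B=\int_0^1u\ee^{B(1-u)}\diff u\ge\frac12$, so that $\ee^B=1+B+B^2K_B$. With
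\[
V=\min(K,K_B),\qquad\Lambda=1+B+B^2V,
\]
we have shown that $\Lambda M\ge M_0$.

Next, we claim that
\begin{equation}\label{eq:affine}
\Lambda(1-\xi/2)-1-(B-\xi)V\ge0 .
\end{equation}
The left-hand side is affine in $V\in[\frac12,K_B]$. At $V=\frac12$ it equals $(B+B^2/2)(1-\xi/2)-B/2$. At $V=K_B$ it equals $\int_0^1(\ee^B-\ee^{B(1-u)})(1-\xi u)\diff u$. Both are non-negative because $\xi\le1$.

Now set $\delta=(B+\xi)M_0-(1-\xi+\xi^2V)$. By \eqref{eq:basic}, $\delta\ge-\Delta\ge0$, and in particular $B+\xi>0$. From $I_2\ge B^2M_0-B(1-\xi)+\xi$ we get
\[
(B+\xi)I_2\ge B^2\delta+\xi^2\Lambda .
\]
From \eqref{eq:mass}, \eqref{eq:affine} and $\Lambda M\ge M_0$ we get
\[
(B+\xi)\Lambda/\eta\ge(B+\xi)\big(M_0+1+(B-\xi)V\big)=\delta+\Lambda .
\]
Multiplying these two inequalities gives
\[
(B+\xi)^2\Lambda I_2/\eta\ge(B^2\delta+\xi^2\Lambda)(\delta+\Lambda)=(B+\xi)^2\Lambda\delta+(B\delta-\xi\Lambda)^2 .
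\]
Hence $I_2\ge\eta\delta\ge-\eta\Delta$, and $\Sigma\ge0$.

\subsection*{Case 2: $\Delta>0$}

By \eqref{eq:keyhyp}, $\varepsilon:=\xi-\eta+\beta$ is positive, and
\[
\Sigma=I_2+\Theta\Delta,\qquad\text{where}\quad\Theta=\eta+\frac{(\frac32\beta-\eta)^2}{\varepsilon}=\eta+\frac{(3\varepsilon+\eta-3\xi)^2}{4\varepsilon}.
\]
If $\xi=1$, then $I_2\ge0$ by \eqref{eq:basic} and we are done. So let $\xi<1$. Then $z=1$ and $M_0\ge M$. The inequality $(x+y)^2\ge4xy$ gives $\Theta\ge\max(\eta,4\eta-9\xi)$. We claim that
\begin{equation}\label{eq:claim}
(\Theta+4\xi^+)M\ge1-\xi .
\end{equation}

Suppose first that $\beta\le\frac12$. Then $\eta<\xi+\frac12$, and \eqref{eq:mass} gives
\[
\eta M=1-\eta(1-\xi/2)\ge\tfrac12-\tfrac34\xi+\tfrac12\xi^2\ge\tfrac37(1-\xi),
\]
where the last step holds because $14\xi^2-9\xi+2$ has no real root. Moreover $\Theta+4\xi^+\ge\frac59\eta+\frac49(4\eta-9\xi)+4\xi=\frac73\eta$. This proves \eqref{eq:claim}.

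Suppose next that $\xi=0$ and $\beta\le\frac45$. Then $\eta<\frac45$ and $\eta M=1-\eta$. If $\eta\le\frac34$, then $\Theta M\ge4(1-\eta)\ge1$. If $\eta>\frac34$, then $\varepsilon<\frac1{20}$, so $\Theta\ge\frac52\eta+\eta^2/(4\varepsilon)>5\eta$ and $\Theta M>5(1-\eta)>1$. This proves \eqref{eq:claim} again.

In particular $M_0>0$. Let $A=M_1/M_0$, so that $A\ge a(1)$ and $M_2\ge A^2M_0$. Put
\[
\theta_0=(1-\xi)/M_0,\qquad\theta=\min(\Theta,\theta_0),\qquad t=\theta_0-\theta .
\]
By \eqref{eq:claim}, $0\le t\le4\xi^+$. Using $\Delta>0$ and \eqref{eq:basic}, we conclude that
\begin{align*}
\Sigma\ge I_2+\theta\Delta&\ge A^2M_0-A(1-\xi)+\xi+\theta\big(1-\xi-AM_0-\xi M_0\big)\\
&=M_0(A-\theta)(A-\theta_0)+\xi(\xi+tM_0)\\
&\ge\xi^2+M_0\,t\,(\xi-t/4)\ \ge\ 0 .
\end{align*}
This completes the proof. \qed

\end{document}
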